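# A Curvature Threshold for Unregularized Modified Output Least-Squares with Random Sources

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the identification of a deterministic diffusion coefficient in an elliptic equation with a random source. The expected modified output least-squares functional is minimized without regularization under the constraint $k_0\le a\le k$, and we ask whether the estimate stays bounded as $k\to\infty$. We assume that the domain is smooth, the source is Lipschitz in mean square, and the mean-square gradient $\rho$ of the data is smooth and positive. The minimizer is then unique, and it is bounded in $L^p$, uniformly in $k$, for some $p>1$. In the plane, if the boundary is convex in the metric $\rho\,dx^2$, the bound holds whenever $KM^2<p'(p'+1)$. Here $-K$ is a lower bound for the curvature of this metric, $M$ is the largest root-mean-square value of the limiting state, and $p'=p/(p-1)$. The constant is sharp for every $p\in(1,\infty]$. In every dimension $n\ge2$ and for every $p>1$, we construct an example in which arbitrarily small smooth noise destroys the $L^p$ bound. For a deterministic source, the estimate is uniformly bounded with no curvature condition.

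**2010 Mathematics Subject Classification** 35R30, 35J87, 35B45, 49N45

## 1 Introduction

Let $(\Omega,\mathscr F,\mathbb P)$ be a probability space, and let $D\subset\mathbb R^n$, $n\ge2$, be a bounded domain with smooth boundary. For a deterministic coefficient $a$ and a random source $f$, denote by $u_\omega(a)$ the weak solution of

$$-\nabla\cdot(a(x)\nabla u)=f(\omega,x)\ \text{ in }D,\qquad u=0\ \text{ on }\partial D.\tag{1}$$

Given a measurement $z_\omega$ of the solution, Hawks, Jadamba, Khan, Sama, and Yang [10] identify $a$ by stochastic approximation. They add a Tikhonov term to the modified output least-squares (MOLS) functional

$$\mathbb J(a)=\frac12\,\mathbb E\int_D a\,|\nabla(u_\omega(a)-z_\omega)|^2dx\tag{2}$$

and minimize over

$$\mathbb A_k=\{a\in L^\infty(D):\ k_0\le a\le k\},\qquad 0<k_0<k.$$

The functional is convex, as is its deterministic counterpart [9, 12].

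The lower bound $k_0$ keeps (1) elliptic. The upper bound $k$ is usually a guess, and the regularization parameters in the experiments of [10] are very small. This suggests the following question. *If the data are noisy and the regularization is switched off, does the estimate remain bounded independently of $k$?*

Expanding the square in (2) shows that, up to an additive constant, $\mathbb J$ depends on the data only through

$$\rho(x)=\mathbb E\,|\nabla z_\omega(x)|^2 .$$

We will see that, as $k\to\infty$, the fitted state converges to the solution $\bar u$ of a variational inequality with the constraint $\mathbb E|\nabla\bar u|^2\le\rho$. The estimate turns into a Lagrange multiplier for this constraint. A deterministic source gives a scalar problem, whereas a random source gives a vector-valued one.

The scalar problem has a long history. Brézis [3] obtained a bounded multiplier for elastoplastic torsion with constant data. For $k_0=0$, the multiplier is a Monge–Kantorovich transport density, whose connection with optimal conductors was established by Bouchitté and Buttazzo [2]. Its uniqueness and summability were studied in [4, 8, 15]. In [7], the authors treated Dirichlet conditions under an exterior ball condition, and in [6], the authors treated boundary-to-boundary transport for a conformal metric. For variable $\rho$, Azevedo and Santos [1] obtained $L^p$ multipliers, $p<\infty$, when $\Delta\rho\le0$. For vector-valued problems, the survey [14, Sect. 2.3] provides a multiplier only in the dual of $L^\infty$.

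Our objective is to answer the question when $f$ is Lipschitz in mean square and $\rho$ is smooth and positive on $\overline D$. The answer involves the metric $g=\rho\,dx^2$. We prove the following.

- The minimizer $a_k$ is unique, and $\sup_k\|a_k\|_{L^p}<\infty$ for some $p>1$.
- Suppose that $\partial D$ is mean convex for $g$ and $\mathrm{Ric}_g\ge-Kg$, and set $M^2=\max\mathbb E\,\bar u^2$. The bound then holds whenever $KM^2<\Theta_n(p)$, for an explicit constant $\Theta_n(p)$. In the plane, $\Theta_2(p)=p'(p'+1)$.
- The constant is sharp for $n=2$, and sharp up to a factor depending only on $n$ for $n\ge3$. In the examples, the true coefficient is constant, the source is smooth, and the noise is arbitrarily small and smooth.
- For a deterministic source, the bound holds with $p=\infty$ and no geometric condition.

Thus a random source can make the estimate less integrable than any deterministic source does. To our knowledge, neither this effect nor the threshold has been observed before.

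We take from De Pascale, Evans, and Pratelli [4] the idea of integrating a Bochner-type identity against a power of the density. In the presence of curvature, this leaves a term of the wrong sign. The new ingredients are a weight and a second identity that control this term with the best constant in the plane, together with the examples.

The paper has five sections. Section 2 proves uniqueness and identifies the limiting state. Section 3 contains the uniform bounds, and Section 4 contains the examples. Section 5 lists what remains open.

## 2 The Unregularized Inverse Problem

### 2.1 Saddle-Point Formulation

We regard random fields as maps from $D$ into $\mathcal H=L^2(\Omega)$. Norms and inner products of such fields therefore include the expectation, and in particular $\rho=|\nabla z|^2$. We assume throughout:

$(A_1)$ The map $f:\overline D\to\mathcal H$ is Lipschitz continuous.

$(A_2)$ The data $z$ belong to $H_0^1(D;\mathcal H)$, and $\rho$ is smooth and positive on $\overline D$.

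For $v\in H_0^1(D;\mathcal H)$, define

$$\mathcal L(a,v)=\int_D\Big(\frac a2\big(\rho-|\nabla v|^2\big)+\langle f,v\rangle\Big)dx .$$

The weak form of (1) gives

$$\mathcal L(a,u(a))-\mathcal L(a,v)=\frac12\int_Da|\nabla(v-u(a))|^2dx,\qquad \mathbb J(a)=\max_v\mathcal L(a,v)-\int_D\langle f,z\rangle dx.\tag{3}$$

Hence $\mathbb J$ is weak* lower semicontinuous and has a minimizer in $\mathbb A_k$. We write $\mathcal L_k=\min_{a\in\mathbb A_k}\max_v\mathcal L(a,v)$.

Let $\mathbb K=\{v\in H_0^1(D;\mathcal H):|\nabla v|^2\le\rho\}$. The *limiting state* $\bar u$ is the unique maximizer of $\mathcal L(k_0,\cdot)$ on $\mathbb K$. Equivalently, $\bar u\in\mathbb K$ and

$$k_0\int_D\langle\nabla\bar u,\nabla(v-\bar u)\rangle dx\ge\int_D\langle f,v-\bar u\rangle dx\quad\text{for all }v\in\mathbb K.\tag{4}$$

We set $M=\max_{\overline D}|\bar u|$. Since $\bar u\in\mathbb K$, the number $M$ is at most the inradius of $(D,g)$.

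We reserve $\nabla$ for the Euclidean gradient. The symbols $d$, $\operatorname{div}$, $\operatorname{Hess}$, and $\operatorname{Ric}$, their contractions, and integrals written without a differential all refer to $g$. Let $\nu$ be the outer $g$-unit normal, and let $h$ be the mean curvature of $\partial D$, that is, the sum of the principal curvatures, positive for a Euclidean ball. For a vector-valued function $u$, we write

$$s=|du|^2=\frac{|\nabla u|^2}{\rho},\qquad T_{ij}=\langle\partial_iu,\partial_ju\rangle,\qquad H=\operatorname{Hess}u,\qquad b=\operatorname{tr}H .$$

The tensor $T$ is nonnegative with trace $s$, so $|T|\le s$.

We need the following weighted form of Reilly's identity [13].

**Lemma 1** *Let $u\in H^2\cap H_0^1(D;\mathbb R^N)$ and $W=\zeta\,\Phi(s)$. Assume that $\zeta$ is Lipschitz, that $\Phi$ is continuous and piecewise $C^1$, and that $\Phi(s)$ and $(1+s)\Phi'(s)$ are bounded. Then*

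$$\int_D\Big(W\big(|H|^2-|b|^2+\operatorname{Ric}:T\big)+\tfrac12\,ds\cdot dW-\langle b,du\cdot dW\rangle\Big)+\int_{\partial D}Whs=0.\tag{5}$$

*Proof* Suppose first that $u$ is smooth and $\Phi$ is $C^1$. By Bochner's formula, the field $X=\langle b,du\rangle-\frac12ds$ satisfies

$$\operatorname{div}X=|b|^2-|H|^2-\operatorname{Ric}:T.$$

On $\partial D$, we have $u=0$, so $b=H(\nu,\nu)+h\,\partial_\nu u$ and $X\cdot\nu=hs$. The divergence theorem for $WX$ gives (5).

Smooth functions vanishing on $\partial D$ are dense in $H^2\cap H_0^1$. Since $|du|\,|d\Phi(s)|\le C|H|$, every term in (5) passes to the limit. Corners of $\Phi$ are removed by smoothing, because $ds=0$ almost everywhere on each level set of $s$. □

### 2.2 A Smoothed Problem

Fix $k$ and $0<\epsilon\le\min\{1,1/k\}$. Choose a smooth nondecreasing function $\sigma$ equal to $k_0$ on $[0,1]$ and to $k$ on $[1+\epsilon,\infty)$. Since $f(\overline D)$ is compact, there are finite-rank orthogonal projections $\Pi_\epsilon$ of $\mathcal H$ with $\Pi_\epsilon f\to f$ uniformly as $\epsilon\to0$. Let $u=u_{k,\epsilon}\in H_0^1(D;\Pi_\epsilon\mathcal H)$ solve

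$$-\nabla\cdot(a\nabla u)=\Pi_\epsilon f,\qquad a=a_{k,\epsilon}=\sigma(s).\tag{6}$$

The flux is a smooth, Lipschitz, strongly monotone function of $\nabla u$, and its derivative in $x$ is $O(|\nabla u|)$. Thus $u$ exists and is unique, and the difference quotient method gives $u\in H^2(D)$.

Put $m=\rho^{1-n/2}$, $A=ma$, and $F=\rho^{-n/2}\Pi_\epsilon f$. Then (6) reads $\operatorname{div}(A\,du)=-F$, or

$$du\cdot dA=-Ab-F.\tag{7}$$

Testing (6) with $u$ gives $\int_Das\le C$, independently of $k$ and $\epsilon$. No constant below depends on the rank of $\Pi_\epsilon$.

**Lemma 2** *For fixed $k$, the functions $u_{k,\epsilon}$ are bounded in $H^2(D;\mathcal H)$. Moreover, there are numbers $\delta_k\to0$ such that $s\le1+\delta_k$ for all large $k$ and all admissible $\epsilon$.*

*Proof* Take $W=a$ in (5). We have $ds\cdot da\ge0$, and (7) gives $|du\cdot da+ab|\le C_k(1+\sqrt s)$. Together with the trace inequality $\int_{\partial D}s\le C\int_D(s+\sqrt s\,|H|)$, this yields

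$$k_0\int_D|H|^2\le C_k\int_D\big(s+(1+\sqrt s)|H|\big).$$

The first assertion follows.

For the second, put $r=\sqrt s$, $t_0=\sqrt{1+\epsilon}$, and $E_t=\{r>t\}$ for $t\ge t_0$. On $E_{t_0}$, we have $a=k$. Hence $|E_{t_0}|\le C/k$ and, by (7), $|b|\le Cr$ there, with $C$ independent of $k$.

Take $W=(1-t/r)_+$ in (5). Since $|dr|\le|H|$, on $E_t$ we have

$$W|H|^2+\tfrac12ds\cdot dW\ge|dr|^2,\qquad|\langle b,du\cdot dW\rangle|\le Cr|dr|.$$

The trace inequality for $Ws=r(r-t)_+$ bounds the boundary term by $C\int_{E_t}(r^2+r|dr|)$. Consequently,

$$\int_{E_t}|dr|^2\le C\int_{E_t}r^2 .$$

Fix $\ell>2$ with $H^1(D)\subset L^\ell(D)$. Then

$$\|(r-t)_+\|_{L^\ell}^2\le C|E_t|^{1-2/\ell}\|(r-t)_+\|_{L^\ell}^2+Ct^2|E_t|.$$

For large $k$, the first term on the right can be absorbed, and we obtain

$$(t'-t)^\ell|E_{t'}|\le C|E_t|^{\ell/2},\qquad t_0\le t<t'\le3.$$

Stampacchia's iteration [11, Chap. II, Lemma B.1] turns this inequality into $|E_t|=0$ for $t=t_0+C|E_{t_0}|^{1/2-1/\ell}$. Thus $r\le\sqrt{1+1/k}+Ck^{1/\ell-1/2}$. □

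### 2.3 Uniqueness and the Limiting State

We will use the following case of the commutator lemma of DiPerna and Lions [5, Lemma II.1]. If $B\in W^{1,1}_{\rm loc}$, $\phi\in L^\infty$, and $\nabla\cdot(\phi B)=0$, then the mollifications $\phi_j$ of $\phi$ satisfy $\nabla\cdot(\phi_jB)\to0$ in $L^1_{\rm loc}$. Since $|\nabla\cdot(|\phi_j|B)|\le|\nabla\cdot(\phi_jB)|$ almost everywhere, it follows that $\nabla\cdot(|\phi|B)=0$.

**Theorem 1** *Assume $(A_1)$ and $(A_2)$. For every $k>k_0$, the functional $\mathbb J$ has exactly one minimizer $a_k$ in $\mathbb A_k$. Write $u_k=u(a_k)$. As $\epsilon\to0$, we have $a_{k,\epsilon}\to a_k$ weakly\* and $u_{k,\epsilon}\to u_k$ in $H^1$. As $k\to\infty$, we have $u_k\to\bar u$ uniformly and in $W^{1,r}$ for every $r<\infty$.*

*Proof* Let $(a,u)$ solve (6), and let $\tilde a\in\mathbb A_k$. The definition of $\sigma$ gives $(a-\tilde a)(1-s)\le k\epsilon$ pointwise. Also, $\|u-u(a)\|_{H^1}\to0$ as $\epsilon\to0$. Therefore,

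$$\mathcal L_k\le\mathcal L(a,u(a))=\mathcal L(a,u)+o(1)\le\mathcal L(\tilde a,u)+o(1).\tag{8}$$

If $\tilde a$ is a minimizer, then (3) gives

$$\mathcal L(\tilde a,u)=\mathcal L_k-\frac12\int_D\tilde a|\nabla(u-u(\tilde a))|^2dx.$$

Hence $u\to u(\tilde a)$ in $H^1$, and every weak* limit point of $a$ is a minimizer. In particular, all minimizers have the same state $u_k$, which belongs to $H^2$ by Lemma 2.

Letting $\epsilon\to0$ in (8), we see that every minimizer of $\mathbb J$ also minimizes $\mathcal L(\cdot,u_k)$ on $\mathbb A_k$. It therefore equals $k_0$ on $\{|\nabla u_k|^2<\rho\}$.

The difference $\phi$ of two minimizers vanishes on this set and satisfies $\nabla\cdot(\phi\nabla u_k)=0$. The commutator lemma, applied to each component of $u_k$ in an orthonormal basis, gives $\nabla\cdot(|\phi|\nabla u_k)=0$. Testing with $u_k$, we obtain

$$0=\int_D|\phi|\,|\nabla u_k|^2dx\ge\int_D|\phi|\,\rho\,dx.$$

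This proves uniqueness.

Finally,

$$\mathcal L(k_0,u_k)\ge\mathcal L(a_k,u_k)\ge\mathcal L(a_k,\bar u)\ge\mathcal L(k_0,\bar u).$$

By Lemma 2, the functions $u_k/\sqrt{1+\delta_k}$ lie in $\mathbb K$. They form a maximizing family for the strongly concave functional $\mathcal L(k_0,\cdot)$, so $u_k\to\bar u$ in $H^1$. The uniform Lipschitz bound gives the stronger modes of convergence. □

*Remark 1* Smooth admissible coefficients are dense in $\mathbb A_k$ in the $L^2$ norm, and $\mathbb J$ is continuous on $\mathbb A_k$ in that norm. Hence the minimizers of $\mathbb J+\frac\kappa2\|\cdot\|^2$, for any Sobolev norm $\|\cdot\|$, form a minimizing family as $\kappa\to0$. By Theorem 1, they converge weakly* to $a_k$. Thus $a_k$ is the limit of the estimators targeted in [10].

## 3 Bounds Independent of the Upper Constraint

Let $K\ge0$ be the smallest number with $\operatorname{Ric}\ge-Kg$. For $n=2$, this is the maximum of $(\Delta\log\rho)_+/(2\rho)$, where $\Delta$ is the Euclidean Laplacian. For $1<p\le\infty$, set $q=1/(p-1)=p'-1$ and

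$$\Theta_n(p)=\max_{\theta\ge2}\Big\{q+\frac{(q+\theta)^2}{n}-\theta(\theta-2)\Big\}.$$

For $n=2$, the maximum is attained at $\theta=q+2$. For every $n$, the choice $\theta=2$ is admissible, and it is optimal when $p=\infty$. Therefore,

$$\Theta_2(p)=p'(p'+1),\qquad\Theta_n(p)\ge\frac{(p'+1)^2}{n},\qquad\Theta_n(\infty)=\frac4n.$$

The following is our main result.

**Theorem 2** *Assume $(A_1)$ and $(A_2)$.*

*(a) There is $p>1$ such that $\sup_k\|a_k\|_{L^p(D)}<\infty$.*

*(b) Let $1<p\le\infty$. If $h\ge0$ on $\partial D$ and $KM^2<\Theta_n(p)$, then $\sup_k\|a_k\|_{L^p(D)}<\infty$.*

*(c) If $f$ takes its values in a one-dimensional subspace of $\mathcal H$, in particular if $f$ is deterministic, then $\sup_k\|a_k\|_{L^\infty(D)}<\infty$.*

*In case (c), and in case (b) with $p=\infty$, the minimizer $a_k$ is the same for all large $k$.*

*Proof* Dividing $f$ and $z$ by a constant $L>0$ leaves $a_k$ unchanged and replaces $(K,M)$ by $(KL^2,M/L)$. We may thus assume that $M<1$ and, in case (b), that $K<\Theta_n(p)$.

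We work with the solution $(a,u)$ of (6), for large $k$ and then small $\epsilon$. By Lemma 2 and Theorem 1, we may assume

$$|u|\le1,\qquad s\le1+\delta,\qquad\delta=\delta_k\le1.$$

In Steps 1–3, the exponent $p$ is finite. Fix $\theta>0$, $\mu\ge0$, and $\xi\in C^\infty(\overline D)$ with $\partial_\nu\xi<h$ on $\partial D$. Constants may depend on the data, on $\xi$ and $\theta$, and on upper bounds for $\mu$ and $q$. They do not depend on $k$ or $\epsilon$, or in any other way on $p$.

*Step 1: An integral identity.* Define

$$\Psi=\theta|u|^2+\xi,\qquad y=du\cdot d\Psi,\qquad\varphi=F/A,\qquad e=b+\varphi-y,$$

and take the weight

$$W=A^p\exp(\Psi/q)=a^p\zeta,\qquad\zeta=m^p\exp(\Psi/q).$$

Since $p=1+1/q$, equation (7) gives

$$du\cdot dW=-W(b+\varphi+e/q),\qquad\operatorname{div}(W\,du)=-W(\varphi+e/q).\tag{9}$$

By the first relation, (5) becomes

$$\int_DW\big(|H|^2+\operatorname{Ric}:T+\langle b,\varphi+e/q\rangle\big)+\frac12\int_Dds\cdot dW+\int_{\partial D}Whs=0.\tag{10}$$

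We test the second relation with

$$V=2q(\mu+1)u+y-\varphi\in H^1\cap L^\infty.$$

On $\partial D$, we have $u=0$ and $y=\partial_\nu\xi\,\partial_\nu u$. Hence

$$\int_DW\big(\langle du,dV\rangle-\langle V,\varphi+e/q\rangle\big)-\int_{\partial D}W\big(s\,\partial_\nu\xi-\langle\partial_\nu u,\varphi\rangle\big)=0.\tag{11}$$

Direct differentiation, with (7) used in the second line, gives

$$\begin{aligned}\langle du,dy\rangle&=\tfrac12ds\cdot d\Psi+2\theta\big(|T|^2+\langle u,T:H\rangle\big)+T:\operatorname{Hess}\xi,\\ \langle du,d\varphi\rangle&=\langle du,dF\rangle/A+\langle b+\varphi,\varphi\rangle .\end{aligned}$$

Add (10) and (11), noting that $b-V=e-2q(\mu+1)u$. The interior terms that involve the source combine into

$$-\langle y+2q(\mu+1)u,\varphi\rangle-\langle du,dF\rangle/A=O(1/a).$$

We arrive at

$$\int_DW\mathcal E+\int_{\partial D}W\mathcal B=-\frac12\int_Dds\cdot(dW+W\,d\Psi),\tag{12}$$

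where $\mathcal B=(h-\partial_\nu\xi)s+O(1/a)$ and

$$\begin{aligned}\mathcal E={}&|H|^2+\frac{|e|^2}{q}-2(\mu+1)\langle e,u\rangle+2q(\mu+1)s\\&+2\theta\big(|T|^2+\langle u,T:H\rangle\big)+(\operatorname{Ric}+\operatorname{Hess}\xi):T+O(1/a).\end{aligned}\tag{13}$$

*Step 2: Reduction to a pointwise inequality.* Suppose that, for some $c>0$ and all large $k$,

$$\mathcal E\ge c(1+|H|^2)-C/a\quad\text{in }D.\tag{14}$$

We claim that

$$\limsup_{k\to\infty}\|a_k\|_{L^p(D)}\le C,\tag{15}$$

where $C$ now also depends on $c$.

Since $a=k_0$ where $s<1$, we have $\mathcal B\ge c-C/a$ on $\partial D$, after decreasing $c$ if necessary. Write

$$dW+W\,d\Psi=\zeta\,d(a^p)+a^pZ,\qquad Z=p\,\zeta\,d(\log m+\Psi).$$

Then $ds\cdot d(a^p)\ge0$, and

$$|Z|\le Cp\,\zeta,\qquad|\operatorname{div}Z|\le Cp^2\zeta(1+|H|).\tag{16}$$

The function $G=\int_1^s\sigma(t)^pdt$ satisfies $dG=a^pds$ and $|G|\le\delta a^p+k_0^p$. The right-hand side of (12) is at most $-\frac12\int_DdG\cdot Z$. After an integration by parts, it is therefore at most

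$$Cp^2\int_D(\delta W+k_0^p\zeta)(1+|H|)+Cp\int_{\partial D}(\delta W+k_0^p\zeta).$$

For fixed $p$ and large $k$, the terms containing $\delta$ are absorbed by the left-hand side of (12). For the other terms, we use $k_0^p\zeta\le W$ and $C^{-p}\le\zeta\le C^p$ to get

$$Cp^2k_0^p\zeta(1+|H|)\le\frac c4W(1+|H|^2)+C^p,\qquad\frac{CW}{a}\le\frac c4W+C^p.$$

The last inequality follows by distinguishing $a\ge4C/c$ from $a<4C/c$, and it also applies on $\partial D$. Altogether, $\int_Da^p\le C^p$. Letting $\epsilon\to0$ and using weak lower semicontinuity, we obtain (15).

*Step 3: The pointwise inequality.* We have

$$\frac{|e|^2}{q}-2\langle e,u\rangle\ge-q,\qquad\langle y,u\rangle=\tfrac12d|u|^2\cdot\big(\theta\,d|u|^2+d\xi\big)\ge-\frac{|d\xi|^2}{8\theta}.$$

With $S=\mu g-\theta T$, we also have

$$|H|^2-2\mu\langle b,u\rangle+2\theta\langle u,T:H\rangle=|H-Su|^2-|S|^2|u|^2,$$

where $|S|^2=n\mu^2-2\mu\theta s+\theta^2|T|^2$. Put $K_\xi=K+\|\operatorname{Hess}\xi\|_\infty$, and take $\theta\ge2$. Inserting these relations into (13), and using $|u|\le1$ and $|T|\le s$, we find

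$$\begin{aligned}\mathcal E\ge{}&|H-Su|^2-q-n\mu^2+2\big(\mu\theta+q\mu+q\big)s\\&-\theta(\theta-2)s^2-K_\xi s-\frac{\mu\|d\xi\|_\infty^2}{4\theta}-\frac Ca.\end{aligned}$$

Choose $\mu=(q+\theta)/n$. At $s=1$, the right-hand side equals $|H-Su|^2+\Lambda-C/a$, where

$$\Lambda=q+\frac{(q+\theta)^2}{n}-\theta(\theta-2)-K_\xi-\frac{(q+\theta)\|d\xi\|_\infty^2}{4n\theta}.$$

Suppose that $\Lambda>0$. Since $Su$ is bounded and $\delta\to0$, inequality (14) holds on $\{s\ge1\}$ for large $k$, with $c$ depending on a positive lower bound for $\Lambda$. On $\{s<1\}$, we have $a=k_0$, so (14) holds there after enlarging $C$.

For (a), fix any admissible $\xi$ and take $\theta=2$. Then $\Lambda>0$ for large $q$, and (15) proves the assertion.

For (b) with $p<\infty$, take the maximizing $\theta$ in the definition of $\Theta_n(p)$. Since $h\ge0$, we may take for $\xi$ a small positive multiple of a fixed function with negative normal derivative. Then $\Lambda>0$.

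For (b) with $p=\infty$, we have $K<4/n$. The choice $\theta=2$, with one small $\xi$, bounds $\Lambda$ away from zero for all $q\le1$. Hence (15) holds for all finite exponents $p\ge2$ with the same constant.

For (c), the function $u$ takes its values in a line. Therefore,

$$|T|=s,\qquad2\theta\langle u,T:H\rangle=\frac\theta2\,ds\cdot d|u|^2.$$

Move the latter term to the right-hand side of (12). This adds $\theta\zeta\,d|u|^2$ to $Z$ and preserves (16). With $\mu=0$, what remains of $\mathcal E$ is at least

$$|H|^2-q+2qs+2\theta s^2-K_\xi s-C/a.$$

Fix any admissible $\xi$ and take $2\theta=K_\xi+1$. Then (14) holds, and (15) follows for all finite $p\ge2$ with the same constant.

*Step 4: The case $p=\infty$.* In the last two cases, a sequence of the $a_k$, with $k\to\infty$, converges weakly in $L^2$ to some $\bar a\ge k_0$. By (15), $\|\bar a\|_{L^p}\le C$ for all $p\ge2$, so $\bar a\le C$.

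Let $j>\max\{C,k_0\}$. For Lipschitz $v\in H_0^1(D;\mathcal H)$,

$$\mathcal L(\bar a,v)=\lim\mathcal L(a_k,v)\le\lim\mathcal L_k\le\mathcal L_j.$$

By density, $\bar a$ minimizes $\mathbb J$ on $\mathbb A_j$. Theorem 1 gives $a_j=\bar a$, which finishes the proof. □

**Corollary 1** *Assume $(A_1)$ and $(A_2)$, and let $1<p<\infty$. Every weak limit $\bar a$ in $L^p(D)$ of a sequence $a_k$, $k\to\infty$, satisfies*

$$-\nabla\cdot(\bar a\nabla\bar u)=f,\qquad\bar a\ge k_0,\qquad(\bar a-k_0)(\rho-|\nabla\bar u|^2)=0.$$

*In particular, (4) has a Lagrange multiplier in $L^p(D)$ for some $p>1$.*

*Proof* Using Theorem 1, pass to the limit in $-\nabla\cdot(a_k\nabla u_k)=f$ and in $(a_k-k_0)(\rho-|\nabla u_k|^2)_+=0$. Weak limits exist for some $p>1$ by Theorem 2(a). □

*Remark 2* For a Lipschitz source and a smooth threshold, part (c) removes the condition $\Delta\rho\le0$ of [1] and includes $p=\infty$. It is the analogue of the known bounds for scalar transport densities [7, 15]. The next section shows that this scalar theory does not extend to systems.

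## 4 Blow-Up Under Small Noise

Let $Y_1,\dots,Y_{n+2}$ be independent symmetric random signs. We normalize the true coefficient to be $1$.

**Theorem 3** *Let $n\ge2$, $k_0<1$, $1<p\le\infty$, and $\Theta>(n-1)p'(p'+1)$. There are a spherical shell $D$, a source $f=\sum_{i=1}^nY_if_i(x)$ with smooth $f_i$, and errors $\mathcal N_\eta$, defined for small $\eta>0$, with the following properties.*

1. *The error $\mathcal N_\eta$ is centered, independent of $f$, smooth, and zero on $\partial D$. It tends to zero in every $C^r(\overline D)$ norm as $\eta\to0$, uniformly in $\omega$.*
2. *For the exact data $z=u(1)$, we have $a_k=1$ for all $k\ge1$.*
3. *The data $z=u(1)+\mathcal N_\eta$ satisfy $(A_2)$, $h=0$, and $KM^2<\Theta$, but $\|a_k\|_{L^p(D)}\to\infty$ as $k\to\infty$.*

*In particular, for $n=2$, the constant in Theorem 2(b) cannot be increased for any $p\in(1,\infty]$.*

*Proof* Fix $\lambda>p'$ with $(n-1)\lambda(\lambda+1)<\Theta$.

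*Step 1: The exact data.* We construct smooth even functions $U$ and $w>0$ on an interval $[-t_2,t_2]$ such that

$$U'^2+U^2/w^2=1,\qquad U(\pm t_2)=0.\tag{17}$$

Let

$$w_1(t)=\frac{1+\lambda t^2/2}{\sqrt{1-\lambda^2t^2}},\qquad\text{so that}\quad w_1''(0)=\lambda(\lambda+1).$$

For small $\tau>0$, set $U=1+\lambda t^2/2$ and $w=w_1$ on $[0,\tau]$. Choose $0<\tau'<\min\{\tau,w(\tau)-U(\tau)\}$. Continue $w$ by $w'=\chi w_1'$, where $\chi$ is a smooth nonincreasing cutoff equal to $1$ near $\tau$ and to $0$ beyond $\tau+\tau'$.

On $[\tau,\tau+\tau']$, continue $U$ by $U'=(1-U^2/w^2)^{1/2}$. Since $U'\le1$ and $w$ is nondecreasing, we have $U<w$ on this interval. Beyond it, $w$ is a constant $w_0$, and the solution has the form

$$U=w_0\cos\big((t-t_1)/w_0\big),\qquad t_1>\tau+\tau'.$$

We keep this formula up to $t_2=t_1+\pi w_0/2$ and extend both functions evenly. Note that $U'>0$ on $(0,t_1)$. Since $\chi'w_1'\le0$, as $\tau\to0$ we have

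$$\max U=w_0\to1,\qquad\max|w'|\to0,\qquad\max\frac{w''}{w}\le\lambda(\lambda+1)+o(1).\tag{18}$$

On $[-t_2,t_2]\times S^{n-1}$, consider the metric

$$g^*=dt^2+(n-1)w^2g_{S^{n-1}}.$$

The substitution $\log|x|=\int_0^t(\sqrt{n-1}\,w)^{-1}$ identifies this cylinder with the closure of a shell $D$. It transforms $g^*$ into $\rho^*dx^2$, where $\rho^*=(n-1)w^2/|x|^2$. Put

$$\vartheta=\sum_{i=1}^nY_i\frac{x_i}{|x|},\qquad u^*=U\vartheta,\qquad f=-\Delta u^*.$$

Then $u^*=u(1)$, and (17) gives $|\nabla u^*|^2=\rho^*$. Since $\mathbb J(1)=0$ for these data, assertion 2 follows from Theorem 1.

The Ricci eigenvalues of $g^*$ are

$$-(n-1)\frac{w''}{w}\qquad\text{and}\qquad-\frac{w''}{w}+(n-2)\frac{1-(n-1)w'^2}{(n-1)w^2}.$$

By (18), we may fix $\tau$ so that the curvature bound $K^*$ of $g^*$ satisfies $K^*w_0^2<\Theta$.

*Step 2: A singular coefficient with a smooth state.* Set $B=w^{n-1}(\rho^*)^{1-n/2}$ and

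$$\mathcal D(a,v)=-(Bav')'+Bav/w^2.$$

For functions $a$ and $v$ of $t$, the equation $-\nabla\cdot(a\nabla(v\vartheta))=f$ is equivalent to $\mathcal D(a,v)=\mathcal D(1,U)$.

On $(0,\tau]$, let $j>0$ solve $j'=jU/(w^2U')$, and put $\psi=j/(BU')$. Then $\mathcal D(\psi,U)=0$. Since $U/(w^2U')=1/(\lambda t)+O(t)$,

$$j\asymp t^{1/\lambda},\qquad\psi\asymp t^{1/\lambda-1}.$$

Because $\lambda>p'$, the function $\psi$ belongs to $L^1(0,\tau)$ but not to $L^p(0,\tau)$.

For $\phi\in C_c^\infty(0,\tau)$ and small $|\eta|$, let $U_\eta=U+\eta\phi$. Then $U_\eta'>0$ on $(0,t_1)$. Define $\alpha_\eta$ on $(0,\tau]$ by the linear first-order equation

$$\mathcal D(\alpha_\eta,U_\eta)=\mathcal D(1,U),\qquad\alpha_\eta(\tau)=1.\tag{19}$$

To the right of $\operatorname{supp}\phi$, we have $\alpha_\eta=1$. On the convex hull of $\operatorname{supp}\phi$, we have $\alpha_\eta=1+O(\eta)$. To the left, we have $\alpha_\eta=1+c(\eta)\psi$, where $c$ is smooth and $c(0)=0$.

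Differentiate (19) at $\eta=0$ and use the identity $\mathcal D(\gamma\psi,U)=-\gamma'j$, valid for any smooth function $\gamma$. This gives

$$c'(0)=-\int_0^\tau\frac{\mathcal D(1,\phi)}{j}\,dt.$$

If this vanished for every $\phi$, then $1/j$ would solve $\mathcal D(1,1/j)=0$ on $(0,\tau)$. That equation is regular on $[0,\tau]$, whereas $1/j$ is unbounded. We can therefore fix $\phi$ with $c'(0)>0$.

Take $\eta>0$ small, and extend $\alpha_\eta$ by $1$ outside $(0,\tau]$. The flux $B\alpha_\eta U_\eta'$ tends to zero from both sides at $t=0$, so (19) holds weakly on all of $(-t_2,t_2)$. Put

$$\hat u=(1+\sqrt\eta)\,U_\eta\vartheta,\qquad\hat a=\frac{\alpha_\eta}{1+\sqrt\eta}.$$

Then $\hat u$ is smooth, $\hat a\ge k_0$, and $-\nabla\cdot(\hat a\nabla\hat u)=f$. The coefficient $\hat a$ is integrable, but it does not belong to $L^p$ on the region $0<t<\tau$.

*Step 3: The noise.* By (17),

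$$|\nabla\hat u|^2=(1+\gamma_\eta^2)\rho^*,\qquad\gamma_\eta^2=\sqrt\eta\,\big(2+O(\sqrt\eta)\big),$$

where the remainder is estimated in any $C^r$ norm. The positive function $\gamma_\eta$ depends only on $t$ and is constant near $\pm t_2$. Define

$$R=\frac1{2\pi}\int_{-t_2}^{t_2}\gamma_\eta,\qquad\Gamma(t)=\frac1R\int_{-t_2}^t\gamma_\eta,\qquad\mathcal N_\eta=R\big(Y_{n+1}\sin\Gamma+Y_{n+2}(1-\cos\Gamma)\big).$$

Since $R=O(\eta^{1/4})$ and $\Gamma$ is bounded in every $C^r$, assertion 1 holds. Moreover, $|\nabla\mathcal N_\eta|^2=\gamma_\eta^2\rho^*$. Thus $z=u^*+\mathcal N_\eta$ has $\rho=|\nabla\hat u|^2$, and $(A_2)$ holds.

For $v\in\mathbb K$, the equation for $\hat u$ gives

$$\mathcal L(k_0,v)\le\mathcal L(\hat a,v)\le\mathcal L(\hat a,\hat u)=\mathcal L(k_0,\hat u).$$

Hence $\bar u=\hat u$. As $\eta\to0$, we have $M\to w_0$ and $g=(1+\gamma_\eta^2)g^*\to g^*$ in $C^2$. It follows that $KM^2<\Theta$ for small $\eta$. Near $\partial D$, the metric $g$ is a product, so $h=0$.

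*Step 4: Blow-up.* The function $\rho$ is radial, and an orthogonal change of $x$ changes $f$ by an isometry of $\operatorname{span}\{Y_1,\dots,Y_n\}$. By (3) and uniqueness, $a_k$ is radial.

Suppose that $a_k$ is bounded in $L^p$ along a sequence $k\to\infty$. By Corollary 1, applied with a finite exponent if $p=\infty$, there is a radial $\bar a\in L^p$ with $\mathcal D(\bar a-\hat a,U_\eta)=0$.

The function $Q=B(\bar a-\hat a)U_\eta'$ has an integrable derivative, so it is bounded. On $(0,t_1)$, it satisfies

$$Q'=\frac{U_\eta}{w^2U_\eta'}\,Q.$$

The coefficient is positive and behaves like $(t_1-t)^{-1}$ near $t_1$. Every nonzero solution is therefore unbounded, and so $Q=0$ on $(0,t_1)$. Thus $\bar a=\hat a$ there, contrary to $\bar a\in L^p$. □

*Remark 3* For the noisy data of Theorem 3, we have $\|a_k\|_{L^\infty}=k$ for every $k>k_0$. Otherwise, convexity would make $a_k$ a minimizer for every larger upper bound. So the estimate reaches whichever bound the user chooses, although the true coefficient is $1$. In the plane, the source has two random variables, as in the experiments of [10]. By Theorem 2(c), a source with a single mode cannot produce this behavior.

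## 5 Concluding Remarks

Under $(A_1)$ and $(A_2)$, the unregularized MOLS estimate is unique and does not concentrate on null sets as the upper constraint is removed. For random sources, however, no exponent $p>1$ gives a uniform bound for all such data. For planar domains with $g$-convex boundary, we obtained the sharp threshold $KM^2<p'(p'+1)$. In particular, $KM^2<2$ makes the upper constraint eventually inactive, and $KM^2<6$ gives a bound in $L^2$.

We have not settled the equality case. For $n\ge3$, our results place the best constant between $\Theta_n(p)$ and $(n-1)p'(p'+1)$, and its exact value remains open. It would also be useful to determine the threshold when the boundary is not mean convex.
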